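\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}

\begin{document}
\title{Proactive Coded Caching for D2D Networks\\ from XORs and a Pseudorandom Generator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Lin, and Cheng gave a memory-load tradeoff for device-to-device (D2D) coded caching with file privacy, secure delivery, and renewable caches. Their proof combines polynomial ramp secret sharing, multi-party key agreement, and pseudorandom key derivation. We give a short proof of the same tradeoff, for large files, with a scheme built from XORs and a pseudorandom generator. Each secrecy constraint reduces to finding a random summand that occurs exactly once. As in the original scheme, decoding and the protection of cached content are unconditional, while the transmissions are protected against non-colluding polynomial-time observers. We show that the computational qualification cannot be dropped in general. The proof covers all parameters, including small libraries for which the stated load is below that of the original construction.
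\end{abstract}

\section{INTRODUCTION}
Caching moves traffic from busy hours to quiet ones. Users fill their memories in a \emph{placement phase} and obtain the rest of their requested files in a \emph{delivery phase}. Maddah-Ali and Niesen \cite{MN} showed that a suitable placement lets one coded transmission serve many users. Ji, Caire, and Molisch \cite{JCM} obtained a similar gain in device-to-device (D2D) networks, where the users serve one another.

One may also ask that the transmissions be useless to an eavesdropper \cite{STC}, and that each user learn only the file it requests \cite{RPKP}. The standard method, due to Ravindrakumar \emph{et al.} \cite{RPKP}, is to cache secret shares and to pad every transmission with a key. For a D2D network with $U$ users and $N$ files, Zewail and Yener \cite{ZY} achieved in this way the load $U/l$ with memory $\frac{Nl}{U-l}+\frac1l+1$ and information-theoretic secrecy. Fang, Liu, and Kang \cite{FLK} recently recovered the points of \cite{ZY} from a two-layer construction. In these works the caches are static.

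Zhang, Lin, and Cheng \cite{ZLC} considered an attacker who collects cached packets over time, and added a renewal stage based on proactive secret sharing \cite{HJKY}. Their main theorem gives an achievable load at memory $\frac{Nl}{U-l}+\frac1l$. The saving of one file comes from expanding short keys pseudorandomly, so the secrecy of their transmissions is computational \cite[Sec.~III-C]{ZLC}.

This paper gives a simpler proof of that theorem. It rests on two changes.
\begin{itemize}
\item \emph{A parity identity replaces the ramp scheme.} A threshold scheme protects every small set of shares, but only the $U$ sets held by the users need protection. We take the shares of a file $W$ to be $W\oplus\delta P$, where $P$ is random and $\delta$ is the coboundary operator of a simplex. Decoding is the identity $\delta\delta=0$, and renewal repeats the encoding step.
\item \emph{Keys belong to excluded parties instead of groups.} Each observer lacks one seed, whose expansion pads every message not meant for that observer. Thus $U+1$ independent seeds serve all groups, and the secrecy proof replaces a single pseudorandom string by a random one.
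\end{itemize}
The second device is the basic $1$-resilient broadcast encryption scheme of Fiat and Naor \cite{FN}. The properties of $\delta$ are classical, and other XOR-based sharing schemes are known, e.g., \cite{CK}. We keep the coded multicast of \cite{JCM}, the use of shares and pads from \cite{RPKP,ZY}, and the renewal by a sharing of zero from \cite{HJKY,ZLC}. Our contribution is the combination and the proof it allows, which invokes no result on secret sharing or caching.

Paper Organization: The model is recalled in Section~\ref{sec-model}, and the theorem is stated and proved in Section~\ref{sec-main}. An example follows in Section~\ref{sec-example}. Section~\ref{sec-analysis} explains why computational secrecy is needed and compares the two proofs. Section~\ref{sec-conclusion} closes with an open question.

\textbf{Notation}: We write $[n]=\{0,\ldots,n-1\}$ and $[m,n]=\{m,\ldots,n\}$, and $\oplus$ is bitwise XOR. The letters $\cQ$, $\cT$, and $\cL$ always denote sets of $l-1$, $l$, and $l+1$ users, respectively.

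\section{SYSTEM MODEL}\label{sec-model}
We use the $(U,M,N)$ D2D proactive caching system of \cite{ZLC}. A server has $N$ independent uniform files $W_0,\ldots,W_{N-1}$ of $B$ bits each. Every user $u\in\cU=[U]$ has a file cache and a key cache, of total size $MB$ bits. Attackers cannot read the key caches.

\subsection{Placement Phase}
\begin{itemize}
\item \textbf{Prefetching Stage:} The server encodes each file, with private randomness, into $F$ packets and places some of them in each file cache. The key caches are functions of private random numbers drawn by the users.
\item \textbf{Renewal Stage:} At update $t\in[1,T]$, the users generate a random vector $\bP^{(t)}$. Each user computes its new file cache from $\bP^{(t)}$ and its old file cache.
\end{itemize}
Let $Z_u^{(t)}$ be the entire cache of user $u$ after $t$ updates, and let $\widetilde W_{n,j}^{(t)}$ be packet $j$ of $W_n$ at that time. In our scheme all users holding a packet hold the same version of it.

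\subsection{Delivery Phase}
A demand vector $\bd\in[N]^U$ is announced. Each user $u$ broadcasts a function $X_{u,\bd}$ of $\bd$ and $Z_u^{(T)}$, and the server sends nothing. Write $\bX$ for the tuple of all these signals and $\bX_{-u}$ for those of the users other than $u$. The load is the maximum over $\bd$ of the length of $\bX$, divided by $B$.

\subsection{System Constraints}
The following are required for every $\bd$ and every user $u$.
\begin{itemize}
\item \textbf{Correctness:}
\begin{equation}\label{c1}
H(W_{d_u}\mid \bX_{-u},Z_u^{(T)})=0.
\end{equation}
\item \textbf{File Privacy:} For all $n\ne d_u$ and $t\in[0,T]$,
\begin{equation}\label{c2}
I(W_n;\bX_{-u},Z_u^{(t)})=0.
\end{equation}
Also, a curious attacker cannot recover a file from packets of mixed ages. That is, for all $n$ and all $t_0,\ldots,t_{F-1}\in[0,T]$ that are not all equal,
\begin{equation}\label{c3}
I\bigl(W_n;(\widetilde W_{n,j}^{(t_j)})_{j\in[F]}\bigr)<H(W_n).
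\end{equation}
\item \textbf{Security:} For all $n$,
\begin{equation}\label{c4}
I(W_n;\bX)=0.
\end{equation}
\end{itemize}

In \cite{ZLC}, constraints \eqref{c2} and \eqref{c4} are verified by treating derived keys as one-time pads, on the ground that a polynomial-time observer cannot tell them from random strings. The next two definitions make this reading precise. Throughout, $U$, $N$, $l$, and $T$ are fixed and $B$ grows. Two random variables are \emph{indistinguishable} if every probabilistic polynomial-time test has negligible advantage in telling them apart.

\begin{definition}[Computational secrecy]\label{def-comp}
The equality $I(Y;V)=0$ holds \emph{computationally} if $(Y,V)$ is indistinguishable from a pair $(Y',V')$ with $I(Y';V')=0$.
\end{definition}

\begin{definition}[Pseudorandom generator \cite{Gol}]
A \emph{pseudorandom generator} of stretch $c>1$ is a polynomial-time map $G$ from $\lambda$ bits to $c\lambda$ bits whose output on a uniform seed is indistinguishable from a uniform string.
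\end{definition}

Our only assumption is that such generators exist for every constant integer stretch. The pseudorandom key derivation assumed in \cite{ZLC} supplies them.

\section{MAIN RESULTS}\label{sec-main}
The following is \cite[Theorem~1]{ZLC}, with the sense of each constraint made explicit.

\begin{theorem}\label{thm}
Assume that pseudorandom generators exist. Let $N,T\ge1$, $U\ge2$, and $l\in[1,U-1]$, and let $B$ range over the multiples of $Ul^2\binom{U-1}{l}$. There is a scheme achieving
\begin{equation}\label{eq-MR}
(M,R)=\left(\frac{Nl}{U-l}+\frac1l,\ \frac{2U(N+M)}{MU+1+\sqrt{(MU-1)^2-4NU}}\right)
\end{equation}
that satisfies \eqref{c1} and \eqref{c3} exactly, and \eqref{c2} and \eqref{c4} computationally. The latter two become exact if the outputs of the generator are replaced by independent uniform strings. In either case, the cache history $(Z_u^{(t)})_{t\in[0,T]}$ of each user is exactly independent of the library.
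\end{theorem}

We describe the scheme and then verify the constraints in Subsection~\ref{sec-ach}. All random choices below are uniform, mutually independent, and independent of the files.

\subsection{Placement Phase}
\subsubsection{Prefetching Stage}
A \emph{block} is a string of $b=B/\binom{U-1}{l}$ bits. If $f$ assigns a block to every $k$-subset of $\cU$, define $\delta f$ on the $(k+1)$-subsets by
\[
\delta f(\cA)=\bigoplus_{i\in\cA}f(\cA\setminus\{i\}).
\]
Cut $W_n$ into blocks $W_n(\cT)$ indexed by the $\binom{U-1}{l}$ sets $\cT\not\ni0$, and put $W_n(\cT)=0$ for $\cT\ni0$. The server draws a random block $P_n^{(0)}(\cQ)$ for every $\cQ$ and sets
\[
S_n^{(0)}=W_n\oplus\delta P_n^{(0)}.
\]
The $F=\binom Ul$ \emph{shares} $S_n^{(0)}(\cT)$ are the packets of $W_n$. Share $S_n^{(0)}(\cT)$ is cached by the users in $\cT$.

\begin{lemma}\label{lem}
Fix the value of $W_n$, and let $S=W_n\oplus\delta P$.
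\begin{enumerate}
\item[(a)] We have $\delta S=\delta W_n$, and $W_n(\cT)=\delta S(\cT\cup\{0\})$ for every $\cT\not\ni0$.
\item[(b)] If $P$ is uniform, then $(S(\cT))_{\cT\ni u}$ is uniform for each user $u$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Each term $P(\cL\setminus\{i,k\})$ occurs twice in $\delta\delta P(\cL)$, so $\delta\delta P=0$. In $\delta W_n(\cT\cup\{0\})$, every term other than $W_n(\cT)$ has an index containing $0$ and vanishes.

(b) Fix $P(\cQ)$ for all $\cQ\ni u$. For $\cT\ni u$, the share $S(\cT)$ is then a constant plus $P(\cT\setminus\{u\})$. These blocks are uniform and independent for distinct $\cT$.
\end{IEEEproof}

We turn to the keys. Let $\cV=\cU\cup\{e\}$, where $e$ stands for the eavesdropper. For each $v\in\cV$, some user other than $v$ draws a seed $s_v$ of $B/(Ul)$ bits, and \emph{every user except $v$} caches it. Each user thus holds $U$ seeds, and its total storage is
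\[
N\binom{U-1}{l-1}b+\frac Bl=\left(\frac{Nl}{U-l}+\frac1l\right)B=MB.
\]

Put $K_v=G(s_v)$. A member of a group $\cA\subseteq\cU$ \emph{sends a message $Y$ to $\cA$} by broadcasting
\begin{equation}\label{eq-send}
Y\oplus\bigoplus_{v\in\cV\setminus\cA}K_v[J].
\end{equation}
Here the messages of the round are listed in a public order, $J$ is the interval that $Y$ occupies in their concatenation, and $K_v[J]$ is the corresponding segment of $K_v$. The messages will have total length $O(B)$, so a constant stretch suffices. Every member of $\cA$ has all the seeds needed to add or remove the pad. For any $v\in\cV$, the broadcasts to groups containing $v$ do not involve $K_v$, while each of the other broadcasts has its own segment of $K_v$ as a summand.

\subsubsection{Renewal Stage}
At update $t$, one user draws random blocks $\bP^{(t)}=(P_n^{(t)}(\cQ))_{n,\cQ}$ and sends them to $\cU$. Every user updates its shares by
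\begin{equation}\label{eq-renew}
S_n^{(t)}=S_n^{(t-1)}\oplus\delta P_n^{(t)}
\end{equation}
and discards $\bP^{(t)}$. We write $\bP=(\bP^{(1)},\ldots,\bP^{(T)})$ and $S_n=S_n^{(T)}$.

\subsection{Delivery Phase}
The users apply whichever of the following two rules has the smaller load bound.

i) Coded rule \cite{JCM}: Cut each share $S_n(\cT)$ into $l$ equal pieces $S_n(\cT,j)$, $j\in\cT$. For every $\cL$ and every $j\in\cL$, user $j$ sends to $\cL$ the message
\begin{equation}\label{eq-coded}
\bigoplus_{k\in\cL\setminus\{j\}}S_{d_k}(\cL\setminus\{k\},j).
\end{equation}
The summand indexed by $k$ is cached by every member of $\cL\setminus\{k\}$, and in particular by $j$. The load is $(l+1)\binom U{l+1}\frac{b}{lB}=\frac Ul$.

ii) Uncoded rule: For every $n$ and $\cT$, user $\min\cT$ sends $S_n(\cT)$ to $\cT\cup\{k:d_k=n\}$, unless nobody requests $W_n$. The load is at most $N\binom Ul\frac bB=\frac{NU}{U-l}$.

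To compare these loads with \eqref{eq-MR}, note that the definition of $M$ makes $l$ a root of
\[
(N+M)x^2-(MU+1)x+U.
\]
The other root is $U/(l(N+M))$, and the discriminant is $(MU-1)^2-4NU$. Hence $R$ is $U$ divided by the larger root:
\begin{equation}\label{eq-min}
R=\min\left\{\frac Ul,\ l(N+M)\right\}=\min\left\{\frac Ul,\ 1+\frac{NUl}{U-l}\right\}.
\end{equation}
The better rule therefore has load at most $R$, and appending zeros gives equality.

\subsection{Achievability}\label{sec-ach}
\textbf{Correctness:} Let $u\notin\cT$. Under the coded rule, take $\cL=\cT\cup\{u\}$ and $j\in\cT$ in \eqref{eq-coded}. User $u$ cancels the cached summands and is left with $S_{d_u}(\cT,j)$. Under the uncoded rule it receives $S_{d_u}(\cT)$ directly. It therefore knows all of
\[
S_{d_u}=W_{d_u}\oplus\delta\bigl(P_{d_u}^{(0)}\oplus\cdots\oplus P_{d_u}^{(T)}\bigr),
\]
and Lemma~\ref{lem}(a) gives $W_{d_u}$.

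\textbf{File Privacy:}

i) Privacy against Users: By Lemma~\ref{lem}(b), the initial file cache of user $u$ is uniform for every value of the library. Its cache history is a function of that file cache, its seeds, and $\bP$, and so is independent of the library.

Now let $\bW'=(W_n)_{n\ne d_u}$. Let $V_u$ consist of the cache history of $u$ and all broadcasts of the round, and put
\[
D_u=\Bigl((s_v,K_v)_{v\ne u},\ \bP,\ S_{d_u}^{(0)},\ \bigl(S_n^{(0)}(\cT)\bigr)_{n\ne d_u,\,\cT\ni u}\Bigr).
\]
The last component is independent of $\bW'$ by Lemma~\ref{lem}(b), and the first three are jointly independent of $(W_n,P_n^{(0)})_{n\ne d_u}$. Hence $D_u$ is independent of $\bW'$.

A message sent to a group containing $u$ is either some $\bP^{(t)}$, or is formed from shares of $W_{d_u}$ and shares cached by $u$. So $D_u$ determines the broadcasts to these groups, as well as the cache history of $u$. Suppose that $K_u$ is replaced by an independent uniform string. Each remaining broadcast is padded by its own segment of $K_u$, so these broadcasts are jointly uniform and independent of $(\bW',D_u)$. Consequently
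\[
I(\bW';V_u)=0.
\]
This holds whether the other strings $K_v$ are pseudorandom or uniform.

Finally, $(\bW',V_u)$ depends on $s_u$ only through $K_u$, and it can be sampled in polynomial time given $K_u$. A test that noticed the replacement would thus distinguish $G(s_u)$ from a uniform string. This proves \eqref{c2} computationally, even for all unrequested files and all times jointly.

ii) Privacy against Curious Attacker: Fix a file and drop the index $n$. The attacker holds $O(\cT)=S^{(t_\cT)}(\cT)$ for every $\cT$, where the times $t_\cT$ are not all equal.

First, $S^{(0)}$ is uniform. Indeed, its shares with $0\in\cT$ depend only on $P^{(0)}$ and are uniform by Lemma~\ref{lem}(b), and given $P^{(0)}$ the others are uniform because the file is. Since $O$ is $S^{(0)}$ plus a function of $\bP$, and $S^{(0)}$ is independent of $\bP$, the observation $O$ is independent of $\bP$.

Any $l$-set can be turned into any other by exchanging one element at a time. So there are $\cT_1,\cT_2$ that differ by one exchange and satisfy $\tau:=t_{\cT_1}>t_{\cT_2}$. Put $\cQ=\cT_1\cap\cT_2$ and $\cL=\cT_1\cup\cT_2$. By Lemma~\ref{lem}(a) and \eqref{eq-renew},
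\[
\delta W(\cL)=\delta S^{(0)}(\cL)=\delta O(\cL)\oplus\bigoplus_{\cT\subset\cL}\ \bigoplus_{t=1}^{t_\cT}\delta P^{(t)}(\cT).
\]
The only $l$-sets between $\cQ$ and $\cL$ are $\cT_1$ and $\cT_2$, so the block $P^{(\tau)}(\cQ)$ occurs exactly once in the double sum. Thus $\delta W(\cL)$ is uniform given $O$. It follows that $H(W\mid O)\ge b>0$, which is \eqref{c3}.

\textbf{Security:} No group contains $e$, so every broadcast is padded by its own segment of $K_e$. If $K_e$ is replaced by an independent uniform string, the broadcasts are independent of the library. As above, a test that noticed the replacement would break $G$. This gives \eqref{c4} and completes the proof of Theorem~\ref{thm}.\hfill$\blacksquare$

\medskip
The construction in \cite{ZLC} has two further features that the model does not demand. Both are available here.

\begin{remark}[Smaller packets]
The scheme of \cite{ZLC} has $F=l\binom Ul$ packets, corresponding to our pieces. Constraint \eqref{c3} also holds for pieces if they are cut as follows. Arrange the $b$ bit positions in an $l\times l$ array of equal cells. Cut the share with one fixed index into columns, and all other shares into rows. If the pieces are not all read at the same time, then some row and some column are read at different times. They have a bit position in common. Since $\delta$ acts on each position separately, the argument in ii) shows that this bit of some $\delta W(\cL)$ is uniform given $O$.
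\end{remark}

\begin{remark}[Key setup over a public channel]
The users can distribute the seeds without the server by encrypting each seed for each of its holders with a semantically secure public-key scheme. ElGamal encryption \cite{ElG} will do, under the decisional Diffie-Hellman assumption. Observer $v$ has no decryption key for any ciphertext of $s_v$. These ciphertexts may therefore be replaced by encryptions of a fixed string, after which the proofs of computational secrecy apply as before.
\end{remark}

\section{EXAMPLE}\label{sec-example}
Let $U=N=4$ and $l=2$, so that $(M,R)=(9/2,2)$. We abbreviate $\{i,j\}$ to $ij$.

\subsection{Placement Phase}
A file has three blocks $W(12),W(13),W(23)$. The server draws four blocks $P(0),\ldots,P(3)$ and labels the edges of the complete graph on $\cU$ by
\[
S(0j)=P(0)\oplus P(j),\qquad S(ij)=W(ij)\oplus P(i)\oplus P(j)\qquad(i,j\ne0).
\]
User $1$ stores $S(01),S(12),S(13)$, which are masked by $P(0),P(2),P(3)$, respectively. Over the four files this takes $4B$ bits, and the seeds $s_0,s_2,s_3,s_e$ take $B/2$ bits. A file block is the sum around a triangle, as in
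\[
W(12)=S(01)\oplus S(02)\oplus S(12).
\]
An attacker who reads $S(01)$ after the first update and the other shares before it gets $W(12)\oplus P^{(1)}(0)\oplus P^{(1)}(1)$ from this sum.

\subsection{Delivery Phase}
For $\bd=(0,1,2,3)$ and $\cL=\{0,1,2\}$, users $0$, $1$, and $2$ send
\[
S_1(02,0)\oplus S_2(01,0),\qquad S_0(12,1)\oplus S_2(01,1),\qquad S_0(12,2)\oplus S_1(02,2).
\]
Each message is padded by a new segment of $K_3\oplus K_e$. User $0$ recovers $S_0(12)$ from the last two, while user $3$ lacks $K_3$. The four triples produce twelve messages of $B/6$ bits, so the load is $2$.

\section{PERFORMANCE ANALYSIS}\label{sec-analysis}
\subsection{The Need for Computational Secrecy}
The familiar one-file memory bound for exact secrecy (cf.\ \cite{STC,RPKP}) applies to this model.

\begin{proposition}\label{prop}
If \eqref{c1} and \eqref{c4} hold exactly, then $M\ge1$. For $N\ge2$, the same follows from \eqref{c1} and \eqref{c2}.
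\end{proposition}
\begin{IEEEproof}
By \eqref{c4} and \eqref{c1},
\[
B=H(W_{d_u}\mid\bX)\le H(W_{d_u}\mid\bX,Z_u^{(T)})+H(Z_u^{(T)})\le MB.
\]
If $N\ge2$, choose $\bd$ and a user $v$ with $d_v\ne d_u$. Since $Z_v^{(T)}$ determines $X_{v,\bd}$, constraint \eqref{c2} for $v$ also gives the first equality.
\end{IEEEproof}

For $(U,N,l)=(12,2,2)$, the memory in \eqref{eq-MR} is $9/10$. Thus no scheme can achieve all the pairs \eqref{eq-MR} with either \eqref{c2} or \eqref{c4} exact.

\subsection{Comparison}
Table~\ref{tab} lists the ingredients of the two proofs.

\begin{table}[h]
\centering
\caption{Ingredients of the two constructions}\label{tab}
\begin{tabular}{lll}
\toprule
 & Zhang, Lin, and Cheng \cite{ZLC} & This paper\\
\midrule
Sharing & Ramp scheme over an extension field & $W\oplus\delta P$\\
Reconstruction & Interpolation from $l\binom Ul$ values & XOR of $l+1$ shares per block\\[2pt]
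Keys & $\binom U{l+1}$ group keys from multi-party Diffie-Hellman & $U+1$ independent seeds\\[2pt]
Renewal & Exchange of encrypted evaluations among all users & One message per update\\
\bottomrule
\end{tabular}
\end{table}

The construction in \cite{ZLC} has load $U/l$. By \eqref{eq-min}, this equals the stated load exactly when $NUl^2\ge(U-l)^2$, which includes every case with $N\ge U$. In that range our coded rule alone proves the theorem. Outside it the stated load is smaller: for $(U,N,l)=(12,2,2)$ it is $29/5$, while $U/l=6$. The uncoded rule covers these remaining cases.

The simplification comes from protecting only what \eqref{c1}--\eqref{c4} require. Our sharing is not in general a threshold scheme, and two colluding users would hold all the seeds. Neither threshold privacy nor resistance to collusion is part of the model.

\section{CONCLUSION}\label{sec-conclusion}
Given a pseudorandom generator, the proactive caching tradeoff of \cite{ZLC} follows for all parameters from the identity $\delta\delta=0$ and one missing seed per observer. The transmissions are computationally secret, and exact secrecy is impossible when $M<1$. We do not settle whether all the pairs \eqref{eq-MR} with $N\ge U$ can be achieved with exact secrecy.

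\end{document}
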